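# The Limits of Structure Recovery for Bayesian Networks with Discrete and Continuous Attributes, and a Minimum Description Length Strategy That Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Bayesian networks mix discrete attributes with continuous ones, and the latter are commonly discretized before the graph is estimated. Since discretization erases conditional independences, one would like to know how much more a better discretization, or any other method, could recover. In this paper we answer this question for every division of the nodes into discrete and continuous ones. We assume positive densities and a generic faithfulness condition, but no rate of smoothness. A feature of the graph can be estimated consistently if and only if it is determined by which sets of variables can show a pure interaction after discretization. These sets have a simple graphical description. They reveal more than the independences given discrete variables do, because Verma constraints arise even though nothing is hidden. A two-stage strategy built on the Friedman–Goldszmidt score recovers every such feature almost surely, using only $O(\log m)$ discretizations of $m$ observations.

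**Keywords:** Bayesian networks, discretization, minimum description length, nested Markov models

## 1 Introduction

A Bayesian network on $V=\{1,\dots,n\}$ combines a directed acyclic graph (DAG) $G$ with a conditional density for each node $v$ given its parents $\Pi_v$. The joint density is
$$P(x)=\prod_{v\in V}p_v(x_v\mid x_{\Pi_v}).$$
The goal is to recover $G$ from $m$ independent observations. For discrete variables, penalized likelihood does this up to Markov equivalence [4]. When some variables are continuous and have no known parametric form, the usual remedy is to discretize them. Friedman and Goldszmidt [10] choose the thresholds by minimum description length (MDL), and other criteria appear in [3, 14].

Corcoran, Tran and Levine [5] gave a fast search for the MDL thresholds. They analyzed it on "exploded" data, in which each value of a discrete variable is split at random into several, and left truly continuous data open. They also illustrated the basic difficulty with the graph $2\leftarrow1\to3$. Once $X_1$ is discretized, $X_2$ and $X_3$ need not be independent given it, and the data seem to call for an extra edge. (See [11] for conditions under which merging values preserves a factorization.)

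One might guess that the usable information consists of the independences whose conditioning variables are discrete. This is false. Let $X_5$ be the only continuous variable in
$$G_1:\qquad 1\to2\to3\to4,\qquad 2\leftarrow5\to4 .$$
Adding the edge $1\to4$ changes none of the independences given discrete variables. However, with or without that edge, every interval $I$ satisfies
$$\sum_{x_2}\frac{\Pr(x_1,x_2,x_3,x_4,X_5\in I)}{\Pr(x_1)\Pr(x_3\mid x_2)}=\int_I p_5(x_5)\Pr(x_4\mid x_1,x_3,x_5)\,dx_5 .$$
The left side can be estimated from discretized data. The right side is free of $x_1$, for all $I$, exactly when $X_4$ does not depend directly on $X_1$. So this edge can be tested. Now cut out node 3:
$$G_2:\qquad 1\to2\to4,\qquad 2\leftarrow5\to4 .$$
We will see that no method can consistently decide whether $1\to4$ should be added to $G_2$.

The closest earlier work is of two kinds. The first concerns a single independence given a continuous variable. Shah and Peters [18] showed that no uniformly valid test has power, by hiding information in the fine digits of that variable. Boeken, Skapinakis, Genin and Mooij [2] ruled out pointwise consistency for finite-precision tests. Sutherland [20] ruled it out for general tests, even with continuous densities. Under Lipschitz or Hölder conditions, testing [15] and structure recovery [1] become possible. Category arguments of the kind we use appear in [2, 7].

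The second kind concerns hidden variables. The identity above is a Verma constraint [17, 22]. Such constraints define the nested Markov model [16, 21], and Evans [8] showed that they are all of the equality constraints for discrete observations. The sets we use are his parameterizing sets, for the graph in which each continuous node is hidden and is given an observed child. Those of size two correspond to the densely connected pairs of [9, 19]. Our construction with signs follows the parity constructions of [8, 9]. Lemmas 2.1 and 2.2 and Proposition 3.2 are versions of facts from that literature, which we prove to keep the paper self-contained.

In this paper we show that these constraints mark the exact limit of structure recovery for fully observed mixed networks. Section 2 states the theorem, and Section 3 describes what survives a discretization. Section 4 gives a strategy that recovers it. Sections 5 and 6 show that nothing else can be recovered.

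## 2 Recovery of Bayesian Networks for Mixed Data

Fix a partition $V=C\cup D$. Nodes in $D$ are discrete, with finite ranges of at least two values. Nodes in $C$ are continuous, with range $[0,1]$. Densities are taken with respect to the uniform probability measures $\mu_v$. Logarithms have base 2, and $W+v$ and $W-v$ denote adding and removing an element.

A *network on $G$* is a family $p=(p_v)$ of strictly positive conditional densities. It is *continuous*, or *smooth*, if every $p_v$ is continuous, or $C^\infty$. The continuous networks, with the supremum norm, form a convex Baire space $\Theta(G)$ in which the smooth ones are dense.

Write $G\le H$ if every d-separation of $H$ holds in $G$. A density that factorizes over $G$ then factorizes over $H$ [12]. A network on $G$ is *faithful* if its independences are exactly the d-separations of $G$, in which case it factorizes over $H$ only if $G\le H$. An edge $u\to v$ is *covered* if $\Pi_v=\Pi_u+u$. Reversing a covered edge gives a Markov equivalent DAG. We use two published results.

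* (Chickering [4]) If $G\le H$, then $H$ is reached from $G$ through DAGs by edge additions and covered reversals.
* (Meek [13]) For any DAG and any finite ranges of size at least two, almost all parameters are faithful.

### Links and Carriers

Call an edge a *link* if its tail is in $C$. A nonempty set $W$ is *linked* if it is connected by the links inside it, ignoring their directions. Every set splits into linked components. Let $S(W)$ be the set of *sinks* of $W$, its members with no child in $W$. Let $F(W)$ consist of $W$ and all parents of its members. We say that $W$ *carries* $A$ if
$$W\text{ is linked}\quad\text{and}\quad S(W)\subseteq A\subseteq F(W).$$
Let $\mathcal A(G)$ be the family of sets that have a carrier, and let $\mathcal A_2(G)$ be its members of size two. For example, $\{2,4,5\}$ carries $\{1,4\}$ in $G_2$. In $G_1$ nothing does, because node 2 would be a sink.

We use three facts repeatedly. "First" and "last" refer to a topological order.

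* **(C1)** A carrier of $A$ has the same last node as $A$, since its last node is a sink and is last in $F(W)$. Hence a union of carriers of $A$ is a carrier.
* **(C2)** Adding a continuous parent of a member to a carrier gives a carrier. So a carrier of $A$ can be chosen to contain the continuous nodes of $A$.
* **(C3)** If $w$ has a child in a carrier of $A$, then the same set carries $A\triangle\{w\}$.

Write $K_v$ for the largest carrier of $\{v\}$.

A set is *reachable* if it is obtained from $V$ by repeatedly deleting a sink or passing to a linked component. By induction, a reachable set contains all continuous parents of its members. A reachable linked set is a *block*.

**Lemma 2.1.** *Each $A\in\mathcal A(G)$ is carried by exactly one block. Membership in $\mathcal A(G)$ can be decided in polynomial time.*

*Proof.* Starting from $V$, repeatedly delete a sink outside $A$ or pass to the component containing the last node of $A$. Every carrier of $A$ stays inside the current set. We end at a block whose sinks lie in $A$, and it carries $A$ if any set does.

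For uniqueness, let a block $W$ carry $A$, and let $U\supseteq W$ be the largest carrier. Follow the steps leading from $V$ to $W$. Passing to a component keeps $U$, because $U$ is linked. If a deleted sink $v$ belonged to $U$, then $v\in S(U)\subseteq A\subseteq F(W)$. As $v\notin W$, it would have a child in $W$, which is impossible for a sink of the current set. Thus $U=W$. ∎

### Identities

In auxiliary arguments the nodes of $C$ may also have finite ranges, and they still determine the links. A *table* is a positive density on a product of finite ranges. An *aggregation* cuts the range of each node of $C$ into finitely many cells of equal measure and averages the density over cells. The *grid of level $\ell\ge1$* uses $2^\ell$ equal intervals.

A table or positive continuous density $R$ *obeys* $G$ if there are positive functions $R_W$ of $x_{F(W)}$, one for each reachable $W$, such that $R_V=R$, $R_\emptyset=1$, and
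$$\int R_W\,d\mu_v=R_{W-v}\quad(v\in S(W)),\qquad R_W=\prod_U R_U. \tag{1}$$
The product runs over the linked components $U$ of $W$.

These functions are determined by $R$. Let $W_{\le v}$ and $W_{<v}$ be initial segments of $W$, which are reachable by deleting sinks. For $v$ in a component $U$, (1) gives $R_{W_{\le v}}/R_{W_{<v}}=R_{U_{\le v}}/R_{U_{<v}}$. Therefore
$$R_U=\prod_{v\in U}R_{W_{\le v}}/R_{W_{<v}}. \tag{2}$$
So each $R_W$ is computed from $R$ by a fixed sequence of integrals, products and quotients of positive functions. For tables, obeying $G$ is thus a finite system of polynomial equations. For the grid of level $\ell$, let $\gamma_{G,\ell}$ be their sum of squares, written in the cell probabilities and scaled to be 1-Lipschitz for the maximum norm on the simplex.

**Lemma 2.2.** *Every aggregation of a network on $G$ obeys $G$.*

*Proof.* Let $R_W$ be the cell average of $\prod_{v\in W}p_v$. The variable of a sink occurs only in its own factor, which integrates to one. The variables of $C$ that occur in $\prod_{v\in U}p_v$ all belong to $U$, so the average factorizes over components. ∎

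### The Main Theorem

Ordinary faithfulness excludes accidental independences. We also exclude accidental identities of the form (1). A faithful network on $G$ is *fully faithful* if, for every DAG $G'$,
$$\text{all of its grid tables obey }G'\quad\Longrightarrow\quad\mathcal A_2(G)\subseteq\mathcal A_2(G').$$
This holds on an open dense subset of $\Theta(G)$ (Proposition 3.3). The *multi-information* of a network is the Kullback–Leibler divergence of $P$ from the product of its marginals. It is finite for continuous networks.

**Theorem 2.3.** *Let $\mathcal G$ be any set of DAGs on $V$, and let $\varphi$ be any function on $\mathcal G$. The following are equivalent.*

1. *Some estimator equals $\varphi(G)$ with probability tending to one, for every $G\in\mathcal G$ and every continuous, fully faithful network on $G$.*
2. *The graph $\widehat G_m$ of Section 4 almost surely satisfies $\varphi(\widehat G_m)=\varphi(G)$ for all large $m$, for every $G\in\mathcal G$ and every fully faithful network on $G$ with finite multi-information.*
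3. *$\varphi(G)=\varphi(H)$ whenever $G,H\in\mathcal G$, $G\le H$ and $\mathcal A_2(G)=\mathcal A_2(H)$.*

*If $\mathcal G$ consists of all DAGs on $V$, these are also equivalent to:*

4. *$\varphi(G)$ depends on $G$ only through $\mathcal A(G)$.*

Statement 2 clearly implies 1. We prove $3\Rightarrow2$ in Section 4, $3\Leftrightarrow4$ in Section 5, and $1\Rightarrow3$ in Section 6. Statement 2 requires no continuity, so it covers real-valued attributes after a fixed increasing map into $(0,1)$.

## 3 Explosion and Aggregation

### Expanding a Density over Blocks

Fix a continuous or finite network $p$ on $G$. An *array* $f$ assigns to each block $W$ a function $f_W$ of $x_{F(W)}$ such that $\int f_W\,d\mu_v=0$ for all $v\in S(W)$. For $U\subseteq V$, put
$$\Phi_U(f)=\sum_{\mathcal J}\ \prod_{W\in\mathcal J}f_W\prod_{v\in U\setminus\bigcup\mathcal J}p_v. \tag{3}$$
Here $\mathcal J$ ranges over families of disjoint blocks contained in $U$, including the empty family.

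**Lemma 3.1.** *If $R$ obeys $G$, then $R=\Phi_V(f)$ for an array $f$. This array is computed from $R$ and $p$ by a fixed sequence of integrals, sums, products and divisions by positive functions. It vanishes when $R=P$.*

*Proof.* We arrange that $R_U=\Phi_U(f)$ for all reachable $U$, by induction on $|U|$. The empty set is trivial. If $U$ is not linked, both sides factorize over its components.

If $U$ is a block, define $f_U$ as $R_U$ minus all terms of (3) with $\mathcal J\ne\{U\}$. Integrate these terms over a sink $v$ of $U$. Those in which a block covers $v$ vanish, and the others sum to $\Phi_{U-v}(f)=R_{U-v}$. Hence $\int f_U\,d\mu_v=0$. When $R=P$ we have $R_U=\prod_{v\in U}p_v$, and so $f=0$. ∎

### Exploding with Signs

Choose orthonormal bases $e_{v,0}=1,e_{v,1},\dots$ of $L^2(\mu_v)$, using Legendre polynomials on $[0,1]$. Expand an array into terms
$$t_j\prod_{u\in F(W_j)}e_{u,l_j(u)},$$
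where $W_j$ is the block to which term $j$ belongs. The condition on sinks says exactly that $W_j$ carries the *support* $\{u:l_j(u)\neq0\}$.

We write each term as $\prod_{v\in W_j}\psi_{j,v}$, where
$$\psi_{j,v}=\pm|t_j|^{1/|W_j|}\,g_{j,v}(x_v)\,h_{j,v}(x_{\Pi_v\cap D}).$$
If $v\in W_j$ is a sink of $W_j$ or lies in $C$, take $g_{j,v}=e_{v,l_j(v)}$. For the other $v\in W_j$, take a fixed function with mean zero and no zeros. Put $g_{j,u}=1$ for $u\notin W_j$. Each $u\in D$ with a child in $W_j$ leaves a factor $e_{u,l_j(u)}/g_{j,u}$, which we place in $h_{j,v}$ for one such child $v$. Note that
$$\int g_{j,v}\,d\mu_v=0\quad\text{unless $v$ is the tail of a link in }W_j. \tag{4}$$

Introduce a variable $s_{j,a}$ for each link $a$ inside $W_j$, and set
$$\tilde p_v=p_v+\sum_{j:\,v\in W_j}\psi_{j,v}\prod_{a\ni v}s_{j,a}. \tag{5}$$
Suppose that the $s_{j,a}$ are independent and uniformly bounded, with mean zero and variance one, and that $\sum_j\|\psi_{j,v}\|_\infty<\infty$. Then
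$$\mathbb E\prod_v\tilde p_v=\Phi_V(f). \tag{6}$$
To see this, expand the product. A term has mean zero if exactly one end of some link of $W_j$ selects the index $j$. Since $W_j$ is linked, in every remaining term $j$ is selected by all of $W_j$ or by none of it. These terms sum to (3).

Now suppose that all ranges are finite. Take $s_{j,a}=\pm1$ and append it to the value of the tail of $a$, so that this node is exploded. By (4), each $\tilde p_v$ integrates to one over the exploded range. For small $f$ we obtain a network on $G$. Thus **for finite ranges and small $f$, the table $\Phi_V(f)$ is an aggregation of a network on $G$.**

### What Survives

The next result gives the meaning of $\mathcal A(G)$. For nonempty $A$, the *pure interaction* on $A$ is $\chi_A=\prod_{v\in A}e_{v,1}$.

**Proposition 3.2.** *Let the ranges be finite and let $t\neq0$ be small. If $A\in\mathcal A(G)$, then $1+t\chi_A$ is an aggregation of a network on $G$. Otherwise it does not obey $G$. Consequently, $G\le H$ implies $\mathcal A(G)\subseteq\mathcal A(H)$.*

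*Proof.* For the first claim, take $p\equiv1$ and the array whose only nonzero entry is $t\chi_A$, at the block that carries $A$.

Conversely, suppose that $R=1+t\chi_A$ obeys $G$. Take a minimal reachable $W$ with $R_W=R$. It is nonempty. Its sinks lie in $A$, since deleting any other sink leaves $R_W$ unchanged. For a sink $v$ we therefore have $R_{W-v}=1$. By (2), $R_U=1$ for each component $U$ of $W$ that does not contain $v$. Minimality now forces $W$ to be linked. Since $R_W$ depends on every variable in $A$, we have $A\subseteq F(W)$. So $W$ carries $A$.

Finally, if $G\le H$, an aggregation of a finite network on $G$ obeys $H$ by Lemma 2.2. ∎

**Proposition 3.3.** *There is a continuous function $\Gamma\not\equiv0$ on $\Theta(G)$, polynomial along line segments, such that $p$ is fully faithful whenever $\Gamma(p)\ne0$. The set $\{\Gamma\ne0\}$ is open and dense.*

*Proof.* Consider the following finitely many functions of $p$. For each statement $A\perp B\mid Z$ that is not a d-separation of $G$, take $\int(P_{ABZ}P_Z-P_{AZ}P_{BZ})^2\,d\mu$, where subscripts denote marginals. For each $G'$ with $\mathcal A_2(G)\not\subseteq\mathcal A_2(G')$, take $\gamma_{G',1}$ evaluated at the level 1 table.

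Each function is nonzero at some piecewise constant network on $G$, by Meek's theorem or by Proposition 3.2. Such a network is a bounded almost-everywhere limit of continuous ones, so each function is nonzero somewhere on $\Theta(G)$. Being polynomial along segments, each is nonzero on an open dense set. Let $\Gamma$ be their product. ∎

**Proposition 3.4.** *If $G\le H$ and $\mathcal A(G)=\mathcal A(H)$, then the density of every continuous network on $H$ obeys $G$.*

*Proof.* First let the ranges be finite, and take $p\equiv1$. By Lemma 2.1, the space of arrays for $G$ has one basis element for each basis product with support in $\mathcal A(G)$. So the spaces for $G$ and $H$ have equal dimension.

The derivative at $0$ of the map $\Phi_V^G$ defined by (3) is $f\mapsto\sum_Wf_W$, which is injective. So $\Phi^G_V$ is injective near $0$. Its values there obey both $G$ and $H$.

Let $\iota$ be the map of Lemma 3.1 for $H$. It is continuous and injective on tables obeying $H$, and $\iota(1)=0$. By invariance of domain, $\iota\circ\Phi_V^G$ maps each small neighborhood of $0$ onto a neighborhood of $0$. Hence every table near $1$ that obeys $H$ equals some $\Phi_V^G(f)$ with $f$ small, and so obeys $G$.

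The polynomial equations for $G$ thus hold on a nonempty open subset of the convex set of finite networks on $H$. They therefore hold on all of it.

For a continuous network on $H$, average each conditional density over the cells of a fine grid. This gives finite networks on $H$ whose densities converge uniformly to the given one. By (2), the functions $R_W$ converge uniformly as well, and their defining properties pass to the limit. ∎

## 4 Minimum Description Length for Mixed Data

A *policy* $\Delta$ places thresholds between the ordered observations of each continuous variable. Let $X_v^*$ be the discretized variable, $k_v$ its number of values, and $\|\Pi_v^*\|$ the number of configurations of its discretized parents. Up to a term that depends only on the data, the Friedman–Goldszmidt score [10, 5] is
$$
\begin{aligned}
DL(G,\Delta)={}&\sum_{v\in C}(m-1)H_2\!\left(\frac{k_v-1}{m-1}\right)+\sum_v\big[\log k_v+(1+|\Pi_v|)\log n\big]\\
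&+\frac{\log m}{2}\sum_v\|\Pi_v^*\|(k_v-1)-m\sum_v\widehat I(X_v^*,\Pi_v^*).
\end{aligned}
$$
Here $H_2$ is binary entropy and $\widehat I$ is empirical mutual information. Put $L=\lfloor(\log m)/(2n)\rfloor$.

> **Two-Stage Search Strategy**
>
> 1. Accept a DAG $G'$ on $V$ if $\gamma_{G',\ell}\le m^{-1/3}$ at the empirical cell frequencies for every $\ell\le L$. Let $\widehat{\mathcal A}_2$ be the intersection of $\mathcal A_2(G')$ over the accepted graphs.
> 2. Minimize $DL(G',\Delta)$ over graphs $G'\in\mathcal G$ with $\mathcal A_2(G')=\widehat{\mathcal A}_2$, and over any collection of policies that includes the grids of levels $1,\dots,L$. Return the minimizing graph $\widehat G_m$.

If no graph qualifies, return any member of $\mathcal G$. The collection of policies may depend on the data. It can be as small as the $L$ grids, or as large as the set of all policies.

Throughout this section the data come from a fully faithful network on $G\in\mathcal G$ with finite multi-information $J$.

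### 4.1 A Closer Look at the First Stage

The $L$ grids have $O(\sqrt m\log m)$ cells in total. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all cell frequencies are eventually within $m^{-1/3}$ of their probabilities. A graph obeyed by all of the true grid tables is then accepted. Any other graph has $\gamma_{G',\ell}>0$ for some fixed $\ell$, and is eventually rejected. Lemma 2.2 and full faithfulness now give $\widehat{\mathcal A}_2=\mathcal A_2(G)$ for all large $m$.

### 4.2 A Closer Look at the Information Terms

For a DAG $G'$, let $J(G')=\sum_vI(X_v,X_{\Pi_v})$, with parents taken in $G'$. By the chain rule, $J(G')\le J$, with equality exactly when $P$ factorizes over $G'$.

**Lemma 4.1.** *Almost surely, $m^{-1}\min_\Delta DL(G',\Delta)\to-J(G')$.*

*Proof.* On a fixed grid the penalties are $O(\log m)$, and the empirical informations converge to those of the grid table. These increase to the informations of $P$ as $\ell\to\infty$. This proves the upper bound.

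For the lower bound, fix $v$ and $\delta>0$, and put $I=I(X_v,X_{\Pi_v})$. For a policy, let $\kappa=k_v\|\Pi_v^*\|$ and $B_\kappa=\binom{m+\kappa}{\kappa}$. Let $E_m$ be the event that some policy satisfies
$$m\widehat I(X_v^*,\Pi_v^*)\ge m(I+2\delta)+(n+2)\log B_\kappa+2\log\kappa .$$

We first bound its probability under the law $P_0$ that keeps the distributions of $X_v$ and $X_{\Pi_v}$ but makes them independent. Condition on the observations of $X_{\Pi_v}$ and on the multiset of observations of $X_v$. The latter then appear in uniformly random order.

A policy for these nodes is specified by its bin counts, so there are at most $B_\kappa^n$ policies with a given $\kappa$. Each has at most $B_\kappa$ possible contingency tables. A table $(n_{ij})$, with rows indexed by $X_v^*$, has probability
$$\frac{\prod_j\big(n_{\cdot j}!/\prod_in_{ij}!\big)}{m!/\prod_in_{i\cdot}!}\le B_\kappa\,2^{-m\widehat I},$$
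by the standard bounds on type classes [6, Ch. 11]. Summing over $\kappa$ gives $P_0(E_m)\le2\cdot2^{-m(I+2\delta)}$.

Under the true law, the likelihood ratio against $P_0$ is eventually at most $2^{m(I+\delta)}$, by the strong law of large numbers. The true probability that this bound holds and $E_m$ occurs is at most $2\cdot2^{-m\delta}$. Hence $E_m$ occurs only finitely often, almost surely.

For every $z>0$ we have $B_\kappa z^\kappa\le(1+z)^{m+\kappa}$. Taking $z$ small, we find that eventually every policy satisfies
$$m\widehat I(X_v^*,\Pi_v^*)\le m(I+3\delta)+b_\delta\kappa$$
for a constant $b_\delta$. If $k_v\ge2$, the parameter penalty for $v$ is at least $(\kappa/4)\log m$, which eventually exceeds $b_\delta\kappa$. If $k_v=1$, then $\widehat I=0$. Sum over $v$ and let $\delta\to0$. ∎

Eventually $G$ competes in the second stage, so Lemma 4.1 forces $J(\widehat G_m)=J$. By faithfulness $G\le\widehat G_m$, and by the first stage $\mathcal A_2(\widehat G_m)=\mathcal A_2(G)$. This proves $3\Rightarrow2$ in Theorem 2.3.

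## 5 Adding, Deleting and Reversing Edges

### 5.1 Adding an Edge: The Impact on Pairs

**Lemma 5.1.** *Let the DAG $H$ be obtained from $G$ by adding $u\to v$, and let $K$ be the largest carrier of $\{v\}$ in $H$. Then $\mathcal A(H)=\mathcal A(G)$ if and only if $\{w,v\}\in\mathcal A(G)$ for all $w\in F_H(K)-v$.*

*Proof.* The set $K$ carries these pairs in $H$, so the condition is necessary. Assume that it holds, and use a topological order of $H$.

For each such $w$, choose a carrier $W_w$ of $\{w,v\}$ in $G$. By (C1) and (C2), we may assume that it contains $v$, and also $w$ if $w$ is continuous. Since $K\cup W_w$ carries $\{v\}$ in $H$, we have $W_w\subseteq K$.

Let $W$ carry $A$ in $H$. If $v\notin W$, it also carries $A$ in $G$. Otherwise we may replace $W$ by $W\cup K$. Let $B$ be the set of $w\in F_H(K)-v$ that lie in $A$, lie outside $K$, or have a child in $W\setminus K$. Put
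$$W'=(W\setminus K)\cup\{v\}\cup\bigcup_{w\in B}W_w .$$
We show that $W'$ carries $A$ in $G$. Edges with heads in $W\setminus K$ are the same in both graphs.

*The set $W'$ is linked.* From a node of $W\setminus K$, follow links in $W$ until first meeting a node $c\in K$. Since $K$ contains the continuous parents of its members, $c$ is the tail of the last link. So either $c=v$, or $c\in B$ and $c\in W_c$. In both cases $c$ is joined to $v$ by links of $G$ inside $W'$.

*Its sinks lie in $A$.* Let $z\in W'\setminus A$. If $z\in(W\setminus K)+v$, then $z$ has a child in $W$ in the graph $H$. Either this child is in $W\setminus K$, or $z\in B\setminus K$. In the second case $z\notin W_z$, so $z$ has a child in $W_z$. If instead $z\in W_w-v$, then either $z\neq w$ and $z$ has a child in $W_w$, or $z=w\in B\cap K$ and $z$ has a child in $W\setminus K$.

*We have $A\subseteq F_G(W')$.* A member $w$ of $A$ lies in $F(W\setminus K)$, equals $v$, or lies in $B$ and hence in $F_G(W_w)$. ∎

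**Proposition 5.2.** *If $G\le H$ and $\mathcal A_2(G)=\mathcal A_2(H)$, then $\mathcal A(G)=\mathcal A(H)$.*

*Proof.* Follow Chickering's sequence from $G$ to $H$. By Proposition 3.2, $\mathcal A$ never shrinks and is unchanged by covered reversals. So $\mathcal A_2$ is constant along the sequence, and Lemma 5.1 applies to each addition. ∎

### 5.2 Graphs That Are Not Nested

A *move* is a covered reversal, or an addition or deletion of an edge that leaves $\mathcal A$ unchanged. For $v\in U$, let $T(v,U)$ be the set of $w\in U-v$ such that
$$A\in\mathcal A\iff A\triangle\{w\}\in\mathcal A\qquad\text{whenever }v\in A\subseteq U .$$
This set depends on the graph only through $\mathcal A$.

**Lemma 5.3.** *Let $U$ be an initial segment of a topological order, with last node $v$. Then $F(K_v)-v\subseteq T(v,U)$. Moreover, adding the missing edges from $T(v,U)$ to $v$, one at a time, is a sequence of moves.*

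*Proof.* If $v\in A\subseteq U$, the union of $K_v$ with a carrier of $A$ is a carrier of $A$. Now (C3) gives the first claim.

Next, add an edge $w\to v$ with $w\in T(v,U)$, and let $K$ be as in Lemma 5.1. Let $W$ carry $\{w,v\}$ in the old graph, and contain $w$ if $w$ is continuous. In the old graph $K\cup W$ is linked and has its sinks in $\{w,v\}$. It therefore carries $\{z,w,v\}$ for each $z\in F_H(K)-v$. Since $w\in T(v,U)$, the pair $\{z,v\}$ belongs to the old $\mathcal A$. Apply Lemma 5.1. ∎

We call this operation *saturating $v$ in $U$*. Afterwards $\Pi_v=F(K_v)-v=T(v,U)$.

**Proposition 5.4.** *If $\mathcal A(G)=\mathcal A(G')$, then $G$ and $G'$ are joined by a sequence of moves.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Write $\mathcal A$ for the common family. Let $v$ be a sink of $G$, and put $T=T(v,V)$. Ordering $G$ with $v$ last gives two facts.

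**(a)** The union of two members of $\mathcal A$ that contain $v$ is a member. Indeed, their carriers meet at $v$.

**(b)** If $\{q,v,y\}\in\mathcal A$ and $\{q,v\}\notin\mathcal A$, then $T$ contains a continuous node. Indeed, a carrier of the triple contains $v$, and by (C3) it contains $y$. So $v$ is the head of a link, and the tail of that link is in $T$ by Lemma 5.3.

From now on, graphical terms refer to $G'$, as modified by our moves. Descendants of $v$ do not include $v$.

**(c)** Let $d\in T$. If $d$ is continuous, or if $v$ is continuous and $d$ is a descendant of $v$, then $\Pi_d\subseteq T+v$.

To prove this, let $v\in A\in\mathcal A$ and $w\in\Pi_d-v$. The set $A\cup\{d\}\in\mathcal A$ has a carrier that contains $d$. In the first case this is (C2). In the second, take the union with a carrier of $\{v,d\}$, choosing both carriers to contain $v$. By (C3), $(A\cup\{d\})\triangle\{w\}\in\mathcal A$. Since $d\in T$, we obtain $A\triangle\{w\}\in\mathcal A$.

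*Removing a child of $v$.* Suppose that $v$ has a child. Choose a descendant $y$ of $v$ none of whose parents is a descendant of $v$, taking $y\in T$ if possible. Then $y$ is a child of $v$. Order the graph with the other non-descendants of $v$ first, then $v$, then $y$, and let $U$ be the initial segment ending at $y$. Saturate $v$ in $U-y$ and $y$ in $U$. This changes neither the children nor the descendants of $v$. There are three cases.

*Case 1: some continuous $c\in\Pi_y-v$ has $\{c,v\}\in\mathcal A$.* Take a carrier $W\subseteq U-y$ of $\{c,v\}$ that contains both nodes. Then $W+y$ carries $\{v,y\}$ even after $v\to y$ is deleted. All other members of $F(K_y)-y$ remain parents of $y$. By Lemma 5.1, the deletion is a move.

*Case 2: Case 1 fails, and $\{w,v\}\in\mathcal A$ for all $w\in\Pi_y-v$.* All nodes of $\Pi_y-v$ are then discrete. If $v$ is continuous, it has no continuous parent, since such a parent would lie in $K_y-y\subseteq\Pi_y$. Thus a linked subset of $U$ that contains $y$ lies within $\{v,y\}$ and carries $\{y\}$. It follows that every $A\in\mathcal A$ with $y\in A\subseteq U$ is contained in $\Pi_y+y$.

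Using (a), and then the fact that $v\in T(y,U)$, we get
$$B+v\in\mathcal A\iff B+v+y\in\mathcal A\iff B+y\in\mathcal A\qquad(B\subseteq U\setminus\{v,y\}).$$
Hence $T(y,U)=T(v,U-y)+v$. So $v\to y$ is covered, and we reverse it.

*Case 3: Case 1 fails, and some $q\in\Pi_y-v$ has $\{q,v\}\notin\mathcal A$.* We show that this is impossible. Since $\{y\}$ carries $\{q,v,y\}$, we have $y\notin T$. By (b), $T$ contains a continuous node. Let $c$ be the first one.

Then $\{c,q,v,y\}\in\mathcal A$ and $\{c,q,v\}\notin\mathcal A$. Take a carrier $W$ of the former set that contains $c$. By (C3) it contains $y$, so its sinks lie in $\{c,y\}$. If $c$ had a child in $W$, then $W$ would carry $\{y\}$. We would then have $c\in\Pi_y$, which is Case 1.

So $c$ is the head of a link. By (c) and the choice of $c$, the tail of this link is $v$. Thus $v$ is continuous and has a descendant in $T$. By (c), the first such descendant has no parent that is a descendant of $v$. This contradicts the choice of $y$.

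*Completing the induction.* Repeating these steps makes $v$ a sink of $G'$. Both $G-v$ and $G'-v$ now have the family $\{A\in\mathcal A:v\notin A\}$, so they are joined by moves. These remain moves when the sink $v$ is restored, because neither being covered nor the criterion of Lemma 5.1 involves it. We may therefore assume that $G'-v=G-v$. Saturating $v$ in $V$ makes the two graphs equal. ∎

Each move relates two nested graphs with the same $\mathcal A_2$. So Propositions 5.2 and 5.4 prove $3\Leftrightarrow4$ in Theorem 2.3.

## 6 Hiding an Edge

We begin with the graph $2\leftarrow1\to3$, where $X_1$ is uniform and $X_2,X_3\in\{-1,1\}$. Let $\sigma$ be a rapidly oscillating random function with mean zero and variance one at each point. Put
$$p_2=1+\eta\,x_2\,\sigma(x_1),\qquad p_3=1+\eta\,x_3\,\sigma(x_1).$$
For small $\eta$, every realization is a network on this graph. If no two observed values of $X_1$ are close, however, the sample looks like one from the density $1+\eta^2x_2x_3$, which has an edge between 2 and 3.

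### 6.1 More Complicated Networks

In general the imitation must be exact, and it must work near an arbitrary network. Below, $P^m$ denotes the law of $m$ observations.

**Theorem 6.1.** *Let $p$ be a smooth network on $G$, and put $r=2n(n+2)$. There are constants $b,\varepsilon_0>0$ with the following property. Let $Q$ be a smooth density that obeys $G$, with $\varepsilon=\|Q-P\|_{C^r}\le\varepsilon_0$. For each integer $N\ge1$ there is a random $p'\in\Theta(G)$ such that every realization satisfies*
$$\|p'_v-p_v\|_\infty\le b\varepsilon^{1/n},\qquad \operatorname{Lip}(p'_v-p_v)\le bN\varepsilon^{1/n},$$
*and, for every $m$,*
$$\big\|\mathbb E[(P')^m]-Q^m\big\|_{TV}\le bm/\sqrt N .$$

*Proof.* The constant $b$ may change from line to line, and depends only on $p$, $G$ and the ranges.

*The size of the terms.* Write $Q=\Phi_V(f)$ by Lemma 3.1. The operations in that lemma are locally Lipschitz in $C^r$, so $\|f_W\|_{C^r}\le b\varepsilon$.

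Products of Legendre polynomials are eigenfunctions of the symmetric operator $1-\sum_{c\in C}\partial_c\,x_c(1-x_c)\,\partial_c$, with eigenvalues $1+\sum_cl(c)(l(c)+1)$. Applying the operator $r/2$ times gives $|t_j|\le b\varepsilon(1+|l_j|)^{-r}$. The normalized Legendre polynomial of degree $l$ has $C^1$ norm $O((1+l)^3)$. Since $r/n-3>n$,
$$\sum_{j,v}\|\psi_{j,v}\|_{C^1}\le b\varepsilon^{1/n}. \tag{7}$$

*The random network.* For independent uniform signs $\xi_0,\dots,\xi_N$, define
$$\sigma\!\left(\frac{i+u}{N}\right)=\xi_i\cos\frac{\pi u}{2}+\xi_{i+1}\sin\frac{\pi u}{2}\qquad(0\le i<N,\ 0\le u\le1).$$
This function is bounded by $\sqrt2$ and is $3N$-Lipschitz. It has mean zero and variance one at each point. Its values at points more than $2/N$ apart depend on disjoint sets of signs.

Take independent copies $\sigma_{j,a}$. In (5), put $s_{j,a}=\sigma_{j,a}(x_c)$, where $c$ is the tail of $a$. Then $\tilde p_v$ depends only on $x_v$ and $x_{\Pi_v}$. Normalize by setting
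$$\rho_v=\int\tilde p_v\,d\mu_v-1,\qquad p'_v=\tilde p_v-\rho_v .$$
The first two bounds of the theorem follow from (7). For small $\varepsilon_0$, they also give $p'_v\ge\frac12\min p_v$.

*The cost of normalizing.* The $j$th term of $\rho_v$ contains the factor
$$\zeta_{j,v}=\int g_{j,v}\prod_{a\text{ with tail }v}\sigma_{j,a}\,d\mu_v .$$
If there is no such link, $\zeta_{j,v}=0$ by (4). Otherwise, split the integral over the $N$ intervals. The pieces are centered and bounded by $b\|g_{j,v}\|_\infty/N$. The even-numbered pieces are independent, as are the odd-numbered ones. By Hoeffding's inequality, $\zeta_{j,v}$ has sub-Gaussian norm at most $b\|g_{j,v}\|_\infty/\sqrt N$.

By (7) and the triangle inequality, $\rho=\sum_v\|\rho_v\|_\infty$ has sub-Gaussian norm at most $b/\sqrt N$. Put $\tilde P=\prod_v\tilde p_v$. For $m\le\sqrt N$ we obtain
$$\mathbb E\,\big\|\tilde P^m-(P')^m\big\|_1\le\mathbb E\,(e^{bm\rho}-1)\le bm/\sqrt N .$$

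*The sample.* Let $E$ be the set of samples in which any two observations differ by more than $2/N$ in every continuous coordinate. On $E$, different observations use different signs, so (6) gives $\mathbb E\,\tilde P^m=Q^m$. Also $Q^m(E^c)\le bm^2/N$. Hence
$$\int\big(Q^m-\mathbb E[(P')^m]\big)_+\le bm^2/N+bm/\sqrt N .$$
This proves the last bound for $m\le\sqrt N$. For larger $m$ it is trivial. ∎

### 6.2 The Impact on an Arbitrary Estimator

Let $G\le H$, and let $p$ be a smooth network on $G$. Its density $P$ has smooth conditional densities $q^0$ with respect to $H$. Choose a smooth network $q^1$ on $H$ with $\Gamma(q^1)\ne0$, where $\Gamma$ is the function of Proposition 3.3 for $H$. Let $Q_t$ be the density of the network $(1-t)q^0+tq^1$.

This network is fully faithful to $H$ for all small $t>0$, and $\|Q_t-P\|_{C^r}=O(t)$. If $\mathcal A_2(G)=\mathcal A_2(H)$, then $Q_t$ obeys $G$ by Propositions 5.2 and 3.4.

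**Theorem 6.2.** *Let $G\le H$ and $\mathcal A_2(G)=\mathcal A_2(H)$. Suppose that $\Pr(\widehat\varphi_m=\varphi_0)\to1$ under every smooth, fully faithful network on $H$. Then, for a comeager set of networks in $\Theta(G)$,*
$$\limsup_{m\to\infty}\Pr(\widehat\varphi_m=\varphi_0)=1 .$$

*Proof.* Let $O_M$ be the set of $p\in\Theta(G)$ under which $\Pr(\widehat\varphi_m=\varphi_0)>1-1/M$ for some $m\ge M$. This set is open.

To see that it is dense, take a smooth $p$ and a small $t>0$. Choose $m\ge M$ such that $Q_t^m(\widehat\varphi_m=\varphi_0)>1-1/(2M)$. Apply Theorem 6.1 with $N$ so large that the total variation bound is below $1/(2M)$. Some realization $p'$ then lies in $O_M$, and it is within $O(t^{1/n})$ of $p$. Hence $\bigcap_MO_M$ is comeager. ∎

Now suppose that statement 1 of Theorem 2.3 holds, and let $G,H$ be as in statement 3. Apply Theorem 6.2 with $\varphi_0=\varphi(H)$. By Proposition 3.3 and Baire's theorem, the comeager set contains a network that is fully faithful to $G$. Under this network the estimator converges to $\varphi(G)$, so $\varphi(G)=\varphi(H)$. This completes the proof of Theorem 2.3. ∎

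The same condition governs how many observations are needed when the data do have some smoothness.

**Corollary 6.3.** *Let $G\le H$, $p$ and $Q_t$ be as above, let $\alpha\in(0,1)$, and let $t\to0$.*

1. *Suppose that $\mathcal A_2(G)\ne\mathcal A_2(H)$. There is an integer $k$ and a test with level $\alpha$ under all networks on $G$ whose power against $Q_t$ tends to one whenever $mt^{2k}\to\infty$.*
2. *Suppose that $\mathcal A_2(G)=\mathcal A_2(H)$, and let $\beta\in(0,1]$. Consider any test with level $\alpha$ under the networks on $G$ within distance one of $p$ in the $\beta$-Hölder norm. Its power against $Q_t$ is at most $\alpha+O(mt^{1/(2n\beta)})$.*

*Proof.* In the first case $\mathcal A_2(H)\not\subseteq\mathcal A_2(G)$, so some grid table of $Q_1$ does not obey $G$. The value of the corresponding $\gamma_{G,\ell}$ at $Q_t$ is a nonzero polynomial in $t$, and so is of order $t^k$ for some $k$. Reject when its empirical value exceeds a large multiple of $m^{-1/2}$, and apply Hoeffding's inequality.

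In the second case, the network of Theorem 6.1 is at Hölder distance $O(N^\beta t^{1/n})$ from $p$. Take $N$ to be the integer part of a small multiple of $t^{-1/(n\beta)}$. ∎

So in the first case one polynomial sample size suffices, however rough the null network may be. In the second, the exponent required grows without bound as $\beta\to0$.

## 7 Conclusions

For networks with both discrete and continuous attributes, the recoverable part of the graph is the family $\mathcal A(G)$ of interactions that can survive a discretization. No method recovers more without further assumptions, and a search over logarithmically many grids recovers all of it. The difference between the examples $G_1$ and $G_2$ is whether $\{1,4\}$ has a carrier. In $G_2$, adding $1\to4$ creates no new pair, so any method that reliably finds this edge also reports it falsely, for typical networks, along a sequence of sample sizes.

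Theorem 2.3 also says exactly which prior restrictions on the graph help. Knowing the number of edges makes the whole Markov equivalence class recoverable, since nested graphs with equally many edges are equivalent by Chickering's theorem. Knowing that each node has at most two parents does not, as $2\leftarrow1\to3$ shows.

Some questions remain. The positive half of the theorem uses full faithfulness, and we have not characterized recovery under ordinary faithfulness alone. The negative half holds under either condition. We have treated $n$ as fixed, and the strategy is efficient in the number of discretizations but not in the number of graphs. Finally, we do not claim that the exponents in Corollary 6.3 are sharp.

## References

[1] B. Aragam. Greedy equivalence search for nonparametric graphical models. arXiv:2406.17228, 2024.

[2] P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

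[3] Y.-C. Chen, T. A. Wheeler and M. J. Kochenderfer. Learning discrete Bayesian networks from continuous data. *J. Artif. Intell. Res.* 59, 2017.

[4] D. M. Chickering. Optimal structure identification with greedy search. *J. Mach. Learn. Res.* 3, 2002.

[5] J. N. Corcoran, D. Tran and N. D. Levine. An efficient search strategy for aggregation and discretization of attributes of Bayesian networks using minimum description length. arXiv:1404.0752, 2014.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[7] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22, 1994.

[8] R. J. Evans. Margins of discrete Bayesian networks. *Ann. Statist.* 46, 2018.

[9] R. J. Evans. Dependency in DAG models with hidden variables. arXiv:2106.07523, 2021.

[10] N. Friedman and M. Goldszmidt. Discretizing continuous attributes while learning Bayesian networks. *Proc. ICML*, 1996.

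[11] L. Hoessly. Reductions of discrete Bayesian networks via lumping. arXiv:2402.05513, 2024.

[12] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[13] C. Meek. Strong completeness and faithfulness in Bayesian networks. *Proc. UAI*, 1995.

[14] S. Monti and G. F. Cooper. A multivariate discretization method for learning Bayesian networks from mixed data. *Proc. UAI*, 1998.

[15] M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.* 49, 2021.

[16] T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* 51, 2023.

[17] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7, 1986.

[18] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.

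[19] I. Shpitser, R. J. Evans and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. *Proc. UAI*, 2018.

[20] D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

[21] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *Proc. UAI*, 2002.

[22] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *Proc. UAI*, 1990.
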